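\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\SC}{\mathcal{S}}

\begin{document}

\title{Connectivity of Steering Controls, Lie Brackets and Smooth Stabilization of Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymptotic controllability, and the Lie algebraic extensions of the Artstein--Sontag condition that imply it, lead to sampled-data controllers that are in general discontinuous in the state. We determine when the discontinuity can be avoided. Consider a smooth affine system on $\R^n$, $n\ge2$, with a closed convex control set containing zero. It has a global sampled-data stabilizer whose hold function and state-dependent sampling time are smooth off the origin if and only if, for each initial state, the space of controls steering that state asymptotically to the origin is $(n-2)$-connected, with small overshoot near the origin. The same condition is necessary for stabilization, uniformly on bounded sets, by any locally Lipschitz time-varying dynamic feedback. The number $n-2$ cannot be lowered. For single-input systems with unrestricted input, we also show that a Lyapunov condition on the brackets $\mathrm{ad}_g^Nf$ yields a smooth time-varying stabilizer that uses no sampling. If no complete orbit of $g$ lies in the set where the Artstein--Sontag condition fails, it also yields a stabilizer of any prescribed period, smooth off the origin. Examples show that some known higher order Lyapunov conditions hold for systems that have no stabilizer of any of these kinds.
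\end{abstract}

\section{Introduction}
The relation between controllability and feedback stabilization has been studied extensively for affine systems
\begin{equation}\label{sys}
\dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad (x,u)\in\R^n\times U,\quad f(0)=0 .
\end{equation}
Throughout, $n\ge2$, the vector fields are smooth ($C^\infty$), and $U\subset\R^m$ is closed and convex with $0\in U$. The Artstein--Sontag theorem \cite{Ar}, \cite{So} turns a smooth control Lyapunov function into a feedback that is smooth off the origin. Tsinias and Theodosis \cite{TT} and Chrysafi and Tsinias \cite{CT} weakened its hypothesis by means of Lie brackets; see \cite{MR} for driftless systems. These works choose a control separately for each state, so the resulting controller has no regularity in the state. The stabilizers obtained from asymptotic controllability in \cite{AB} and \cite{CLSS} are discontinuous as well.

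Regularity is known to be recoverable by time-varying feedback in dimension one \cite{SS}, for controllable driftless systems \cite{Co92}, for large classes of small-time locally controllable systems \cite{Co95}, and in the presence of a first order control Lyapunov function \cite{CR}, \cite{KT}. Oscillating controllers for systems with drift are built under rank conditions in \cite{ZG}. On the other side there are many topological necessary conditions \cite{BK}, \cite{Br}, \cite{JM}, \cite{KK}. Existing characterizations, such as those in \cite{Ar}, \cite{CMJ} and \cite{KT}, ask for an object that already depends regularly on the state.

The present paper gives a necessary and sufficient condition that is tested on one initial state at a time. Asymptotic controllability says that certain sets of controls are nonempty. We prove that smooth sampled-data stabilization, with state-dependent sampling times, is possible exactly when the same sets are $(n-2)$-connected, in the sense defined below. No rank condition and no local stabilizer are assumed. We then show that some of the Lie algebraic conditions of \cite{CT} and \cite{TT} give a smooth time-varying feedback without sampling, while another one does not even give a smooth sampled-data feedback.

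We now define these notions. Let $\U=L^1_{\rm loc}(\R^+;U)$ with its usual metrizable topology, let $\pi(t,x,u)$ be the trajectory of \eqref{sys} with $\pi(0,x,u)=x$, and put $M=\R^n\setminus\{0\}$. We call \eqref{sys} \emph{smoothly globally asymptotically stabilizable by sampled-data feedback (smoothly SDF-GAS)} if there are smooth maps $\tau:M\to[1,\infty)$, $k:\R^+\times M\to U$ and a function $\alpha\in K_\infty$ such that, for all $x\in M$,
\begin{equation}\label{sdf}
|\pi(\tau(x),x,k(\cdot,x))|\le |x|/2,\qquad
|\pi(t,x,k(\cdot,x))|\le\alpha(|x|)\quad\text{for }0\le t\le\tau(x).
\end{equation}
The controller samples at the times $T_{i+1}=T_i+\tau(x(T_i))$ and applies $k(t-T_i,x(T_i))$ in between. If a sample is zero, it applies zero from then on. By \eqref{sdf}, the origin is stable and attracts bounded sets uniformly.

A \emph{steering law} on $\R^n$, or on a closed ball centred at the origin, is a continuous map $x\mapsto v(x)\in\U$ such that $\pi(\cdot,0,v(0))\equiv0$ and $\pi(t,x,v(x))\to0$ as $t\to\infty$, uniformly on bounded sets.

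For $0<b\le\infty$, let $\SC_b(x)$ be the set of $u\in\U$ for which $\pi(\cdot,x,u)$ exists on $\R^+$, has norm less than $b$, and tends to zero. Convergence in $\SC_b(x)$ means convergence in $\U$ together with uniform convergence of the trajectories on $\R^+$. Thus a map from a compact space into $\SC_b(x)$ is continuous if and only if it is continuous into $\U$ and its trajectories tend to zero uniformly.

A statement about radii $0<\delta\le\varepsilon\le\infty$ is said to hold \emph{at all scales} if it is true for $\delta=\varepsilon=\infty$ and, for every finite $\varepsilon$, it is true for some $\delta$. For an integer $q\ge-1$, system \eqref{sys} has \emph{Property} $C_q$ if the following holds at all scales:
\begin{equation}\label{Cq}
\begin{gathered}
\text{for }|x|<\delta,\ \ \SC_\varepsilon(x)\ne\varnothing,\text{ and every continuous map }S^j\to\SC_\delta(x),\\
0\le j\le q,\text{ is null-homotopic in }\SC_\varepsilon(x).
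\end{gathered}
\end{equation}
The case $\delta=\varepsilon=\infty$ says that each $\SC_\infty(x)$ is $q$-connected. Property $C_{-1}$ is global asymptotic controllability, with its usual two parts, attractivity and small overshoot.

Section II states the results, Section III proves them, and Section IV contains examples.

We write $B_r=\{|x|\le r\}$. The class $K_\infty$ consists of the increasing homeomorphisms of $\R^+$. For vector fields $X,Y$ and a function $V$ we put $XV=(DV)X$, $[X,Y]=(DY)X-(DX)Y$, $\mathrm{ad}_X^0Y=Y$ and $\mathrm{ad}_X^{N+1}Y=[X,\mathrm{ad}_X^NY]$. The control $u*_Tv$ equals $u$ on $[0,T)$ and $v(\cdot-T)$ afterwards.

\section{Main Results}
The first result is the characterization.

\begin{prop}\label{p1}
For the system \eqref{sys} the following are equivalent:
\begin{itemize}
\item[(i)] Property $C_{n-2}$ holds.
\item[(ii)] Property $C_q$ holds for every $q$, and every $\SC_\infty(x)$ is contractible.
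\item[(iii)] There is a steering law on $\R^n$.
\item[(iv)] The system is smoothly SDF-GAS.
\end{itemize}
\end{prop}

\begin{rem}\label{r1}
Consider any locally Lipschitz feedback $u=k(t,x,z)$, $\dot z=h(t,x,z)$, started at time zero from a fixed $z(0)$. If $x(0)=0$ gives $x\equiv0$, and $x(t)\to0$ uniformly for bounded $x(0)$, then the controls it generates form a steering law. Hence $C_{n-2}$ is necessary for all these controllers. In the plane, $C_{n-2}$ involves only path connectedness. For $n=1$ it would reduce to asymptotic controllability, in agreement with the theorem of Sontag and Sussmann \cite{SS}. A compact $U$ gives the corresponding result for bounded feedback.
\end{rem}

\begin{rem}
For every $n\ge2$ the properties $C_{-1},\dots,C_{n-2}$ are all different (Example 1). The sampled-data feedback in (iv) cannot in general be replaced by a static feedback $k(t,x)$ (Example 3). In contrast with \cite{CT}, the sampling times in (iv) are chosen by the controller and are not prescribed.
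\end{rem}

The Lyapunov principle in \cite[Proposition 1]{CT} rests on having, at each state, some control that decreases $V$. Its smooth counterpart is the following.

\begin{prop}\label{p2}
Let $V$ be continuous, positive definite and proper, and let $a\in K_\infty$. Assume that for every $x\ne0$ the set of $(T,u)\in\R^+\times\U$ satisfying
\begin{equation}\label{desc}
V(\pi(T,x,u))<V(x),\qquad V(\pi(t,x,u))<a(V(x))\quad\text{for }0\le t\le T
\end{equation}
is nonempty and $(n-1)$-connected. Then \eqref{sys} is smoothly SDF-GAS.
\end{prop}

The last result concerns the systems studied in \cite{CT} and \cite{TT}:
\begin{equation}\label{si}
\dot x=f(x)+ug(x),\qquad u\in\R,\quad f(0)=0.
\end{equation}
For a smooth function $V$ put
\[
c_N=(\mathrm{ad}_g^Nf)V,\qquad Z=\{x\in M:(gV)(x)=0\},\qquad Z_0=\{x\in Z:(fV)(x)=0\}.
\]

\begin{prop}\label{p3}
For the system \eqref{si}, let $V$ be smooth, positive definite and proper, and assume:
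\begin{itemize}
\item[(L)] for every $x\in Z$ the sequence $c_0(x),c_1(x),\dots$ has a nonzero term, and the first such term has odd index or is negative.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(a)] There is a smooth feedback $k:\R^+\times\R^n\to\R$ with $k(t,0)=0$ such that, for every initial time, all solutions exist in the future, and the origin is stable and attracts bounded sets uniformly. Uniformity in the initial time is not asserted.
\item[(b)] Assume also that $Z_0$ contains no complete orbit of $g$, rest points included. Then for every $T>0$ there is a smooth feedback $k:\R\times M\to\R$, $T$-periodic in time, that makes the origin uniformly globally asymptotically stable. The feedback may be unbounded near the origin, and a solution that reaches the origin is continued by zero.
\end{itemize}
\end{prop}

\begin{rem}
The Artstein--Sontag condition is the case $c_0<0$ of (L). The extra assumption in (b) is automatic when $g$ has no bounded complete orbit, for instance when the input enters through an integrator. Part (a) also gives, for every prescribed partition of time, a global sampled-data stabilizer that is smooth in the sampled state: on $[T_i,T_{i+1})$, apply the control generated along the closed-loop solution through $(T_i,x(T_i))$.
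\end{rem}

\begin{rem}
In the notation of \cite{CT}, $c_N=(-1)^N\lambda_{N+1,N}V$. So (L) holds at the points where \cite[Proposition 2]{CT} applies through P2(iii), or through P2(i) with $j=N$. It needs neither the vanishing of products of brackets nor the sign of $f^{N+1}V$ assumed there. The alternative P1 of \cite{CT} does not imply $C_0$ (Example 2). We do not decide the alternatives of P2 with $j<N$.
\end{rem}

\section{Proof of main results}
The domain of $\pi$ is open in $\R^+\times\R^n\times\U$ and $\pi$ is continuous, by Gronwall's inequality. The map $(T,u,v)\mapsto u*_Tv$ is continuous too. A \emph{plan} is a pair $(T,u)\in\R^+\times\U$, and $T$ is its duration. Plans are concatenated in the obvious way. Put
\[
D(x;b,\eta)=\Big\{(T,u):\ \max_{0\le t\le T}|\pi(t,x,u)|<b,\ \ |\pi(T,x,u)|<\eta\Big\}.
\]
The graph of $x\mapsto D(x;b,\eta)$ is open. A continuous family of plans $p(z)$, $z\in P$, \emph{steers} a continuous map $\varphi:P\to\R^n$ \emph{within} $(\varepsilon,\eta)$ if $p(z)\in D(\varphi(z);\varepsilon,\eta)$ for all $z$. A compact space $P$ is \emph{steerable} if, at all scales, every continuous $\varphi:P\to\{|x|<\delta\}$ can be steered within $(\varepsilon,\eta)$ for every $\eta>0$.

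We need three lemmas. The first belongs to the selection theory of Michael \cite{Mi}, and its proof follows the method of Uspenskij \cite{Us}. We include it because we need its last assertion.

\begin{lem}\label{sel}
Let $P$ be a finite simplicial complex, $Y$ a metric space, and $G_0\subset\dots\subset G_l$ open subsets of $P\times Y$ with fibres $G_i(z)$. Assume that $G_0(z)\neq\varnothing$ and that, for $i<l$, every map $S^i\to G_i(z)$ is null-homotopic in $G_{i+1}(z)$, for all $z\in P$. If $\dim P\le l$, there is a continuous $p:P\to Y$ with graph in $G_l$. If $\dim P=l+1$, there is such a map on $P\setminus E$, where $E$ is finite and contains no vertex.
\end{lem}

\emph{Proof:} We construct finite families $\mathcal A_0,\dots,\mathcal A_l$ of closed sets, the interiors of each family covering $P$. We regard them as disjoint sets of vertices. Let $J_i(z)$ be the join of the finite sets $\{A\in\mathcal A_\nu:z\in A\}$, $0\le\nu\le i$, and let $J_i=\bigcup_zJ_i(z)$, with $J_{-1}=\varnothing$. Along with the families we construct continuous maps $F_i:J_i\to Y$ with $F_i(J_i(z))\subset G_i(z)$.

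Suppose this is done up to $i-1$. For $i\ge1$, the complex $J_{i-1}(z)$ is a join of $i$ nonempty finite sets, so it has the homotopy type of a finite wedge of $(i-1)$-spheres. Hence $F_{i-1}|J_{i-1}(z)$ extends to a map $Q_z$ of the cone over $J_{i-1}(z)$ into $G_i(z)$. For $i=0$ the cone is a point, and we use $G_0(z)\ne\varnothing$. The image of $Q_z$ is compact, and the sets already chosen are closed. So $z$ has a closed neighborhood $A_z$ such that
\[
\mathrm{im}\,Q_z\subset G_i(z')\quad\text{and}\quad J_{i-1}(z')\subset J_{i-1}(z)\qquad\text{for }z'\in A_z .
\]
Let $\mathcal A_i$ consist of finitely many $A_z$ whose interiors cover $P$. Define $F_i=F_{i-1}$ on $J_{i-1}$, and $F_i=Q_z$ on the simplices that have $A_z$ as a vertex. This completes the induction.

Subdivide $P$ so finely that each closed vertex star lies in a member of every $\mathcal A_i$. For a simplex $s$ of dimension $i\le l$, choose $A(s)\in\mathcal A_i$ containing all simplices that contain $s$. Write $z=\sum t_s(z)b_s$ in the barycentric subdivision, where $b_s$ is the barycenter of $s$. If $t_s(z)>0$ and $\dim s\le l$, then $z\in A(s)$. Therefore
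\[
\theta(z)=\sum_{\dim s\le l}t_s(z)A(s)\Big/\sum_{\dim s\le l}t_s(z)
\]
lies in $J_l(z)$. The denominator vanishes only at barycenters of $(l+1)$-simplices. Take $p=F_l\circ\theta$. \hfill$\square$

\begin{lem}\label{iter}
Let $P$ be steerable, let $(\delta,\varepsilon)$ be a pair for which the definition holds, and let $\varphi:P\to\{|x|<\delta\}$ be continuous. There is a continuous $v:P\to\U$ whose trajectories $\pi(\cdot,\varphi(z),v(z))$ have norm less than $\varepsilon$ and tend to zero uniformly. If the steering plans can always be given zero duration at the zeros of the map being steered, then we can take $v(z)=0$ whenever $\varphi(z)=0$.
\end{lem}

\emph{Proof:} Choose pairs $(\delta_\nu,\varepsilon_\nu)$ as in the definition, with $(\delta_0,\varepsilon_0)=(\delta,\varepsilon)$ and $\varepsilon_\nu\downarrow0$. At stage $\nu\ge0$, steer the current endpoints within $(\varepsilon_\nu,\eta_\nu)$ and then apply $u=0$ for one unit of time. Since $f(0)=0$, a small $\eta_\nu$ keeps this last arc in $\{|x|<\delta_{\nu+1}\}$. The duration of each stage is at least one and is bounded on $P$. So the infinite concatenation is continuous into $\U$, and its trajectories converge uniformly. \hfill$\square$

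\begin{lem}\label{splice}
Let $w$ be a steering law on $B_R$. Then $H_w(x)=\sup_t|\pi(t,x,w(x))|$ is continuous and $H_w(0)=0$. Let $(x_z,u_z)$ depend continuously on $z$ in a compact space $P$, with trajectories that lie in $B_R$ and tend to zero uniformly. Then
\begin{equation}\label{spl}
(s,z)\mapsto u_z*_s w(\pi(s,x_z,u_z)),
\end{equation}
with the value $u_z$ at $s=\infty$, is continuous from $[0,\infty]\times P$ to $\U$, and its trajectories tend to zero uniformly.
\end{lem}

\emph{Proof:} The assertions about $H_w$ follow from uniform convergence and continuity of $\pi$. Continuity of \eqref{spl} is clear. Given $\varepsilon>0$, choose $\delta<\varepsilon$ with $H_w<\varepsilon$ on $B_\delta$. Let the trajectories of the $u_z$ lie in $B_\delta$ after time $t_1$, and those of $w$ in $B_\varepsilon$ after time $t_2$. Whether $s\le t_1$ or $s>t_1$, the trajectory of \eqref{spl} lies in $B_\varepsilon$ after time $t_1+t_2$. \hfill$\square$

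\medskip
\textbf{Proof of Proposition \ref{p1}:} We use the following intermediate property.
\begin{itemize}
\item[($*$)] At all scales, for every $0<r<\delta$ and $\eta>0$, the identity map of $B_r$ is steered within $(\varepsilon,\eta)$ by a family of plans that has zero duration at the origin.
\end{itemize}
Steps 1--3 prove (i)$\Rightarrow$($*$). Steps 4--7 prove ($*$)$\Rightarrow$(iii), (iii)$\Rightarrow$(ii), (iii)$\Rightarrow$(iv) and (iv)$\Rightarrow$($*$). The implication (ii)$\Rightarrow$(i) is trivial.

\textbf{Step 1: steering outside a finite set.} Assume (i), and write $\delta\prec\varepsilon$ when \eqref{Cq} holds with $q=n-2$. For $0\le i\le n-2$ consider the statement:
\begin{itemize}
\item[($A_i$)] If $b\prec b'$ and $\eta>0$, there is $\eta'\in(0,\eta]$ such that, for every $x$, each map $S^i\to D(x;b,\eta')$ is null-homotopic in $D(x;b',\eta)$.
\end{itemize}

\emph{If $S^i$ is steerable, then $(A_i)$ holds.} Choose $\eta'$ so that Lemma \ref{iter} applies to the pair $(\eta',\min\{b,\eta\})$. Let $(T_z,u_z)$, $z\in S^i$, be a sphere in $D(x;b,\eta')$; then $|x|<b$. Apply the lemma to its endpoints to get controls $v_z$. The controls $w_z=u_z*_{T_z}v_z$ form a sphere in $\SC_b(x)$, which has a null-homotopy in $\SC_{b'}(x)$. Choose $T\ge\max T_z$ such that all trajectories of this null-homotopy have norm less than $\eta$ at time $T$. Now deform $u_z$ linearly to $w_z$, which changes nothing on $[0,T_z]$. Then increase $T_z$ to $T$. Finally, perform the null-homotopy with duration $T$. All three deformations stay in $D(x;b',\eta)$.

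\emph{If $(A_i)$ holds for all $i<l$, then complexes of dimension at most $l$ are steerable.} Given $\varepsilon$, choose $\delta\prec b_0\prec\dots\prec b_l=\varepsilon$, all infinite if $\varepsilon=\infty$. Given $\eta=\eta_l$, choose $\eta_{l-1},\dots,\eta_0$ successively by $(A_{l-1}),\dots,(A_0)$. For $\varphi:P\to\{|x|<\delta\}$ put $G_i(z)=D(\varphi(z);b_i,\eta_i)$. An element of $\SC_{b_0}(\varphi(z))$, with a long enough duration, belongs to $G_0(z)$. So Lemma \ref{sel} applies. Note that $\delta$ depends on neither $\eta$ nor $P$.

By induction from $l=0$, the statements $(A_0),\dots,(A_{n-2})$ hold and $S^{n-1}$ is steerable. Apply the last assertion of Lemma \ref{sel}, with $l=n-1$, to a ball triangulated with the origin as a vertex. We obtain, at all scales:
\begin{equation}\label{holes}
\begin{gathered}
\text{for $R<\delta$ and $\eta>0$, the identity of $\{|x|<R\}\setminus E$ can be steered within $(\varepsilon,\eta)$,}\\
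\text{for some finite set $E$ with $0\notin E$.}
\end{gathered}
\end{equation}

\textbf{Step 2: removal of the finite set.} We move the points of $E$ out of the ball, backwards along trajectories. This is why spheres of dimension $n-1$ need not be tested.

Fix $(\delta,\varepsilon)$ as in \eqref{holes}, $r<\delta$ and $\eta>0$. If some trajectory goes from a sphere $\{|x|=\rho\}$ to the origin in finite time, then the same is true of every smaller sphere. We can therefore choose $R\in(r,\delta)$ so that one of two cases occurs.

CASE 1: the origin can be reached from every sphere of radius $\rho\in(r,R)$.

CASE 2: the origin can be reached from none of these spheres.

Let $p$ and $E\subset\{|x|<R\}$ be given by \eqref{holes}, with $E\neq\varnothing$, and take $r<R'<\rho<R$. We construct a family that steers within $(\varepsilon,\eta)$ on $\{|x|<R'\}\setminus E'$, where $E'$ has fewer points than $E$ and, in Case 2, $0\notin E'$. Finitely many repetitions then give a family defined on all of $B_r$.

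Pick $\xi\in E$. If $|\xi|\ge R'$, it suffices to restrict $p$. Otherwise, we claim that some trajectory goes from $\{|x|=\rho\}$ to $\xi$. The point $\xi=0$ can occur, in a later repetition, only in Case 1, where the claim is true. If $\xi\ne0$, steer this sphere within $(\infty,|\xi|)$ by plans $(T_x,u_x)$. The homotopy $(s,x)\mapsto\pi(sT_x,x,u_x)$, $0\le s\le1$, changes the degree of the sphere about $\xi$ from one to zero. So it passes through $\xi$, which proves the claim.

After its last visit to the sphere, this trajectory lies in $B_\rho$. Approximate its control in $L^1$ by a piecewise constant one, and solve backwards from $\xi$. This gives a trajectory $\Gamma\subset\{|x|<R\}$ from a point $\xi_0$ with $|\xi_0|>R'$ to $\xi$. It follows vector fields $X_1,\dots,X_L$ of constant controls for times $t_1,\dots,t_L$. Choose a smooth $\chi\ge0$ with compact support in $\{|x|<R\}$ and $\chi=1$ on $\Gamma$. In Case 2 we have $0\notin\Gamma$, and we also require $\chi(0)=0$.

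Let $\Psi$ be the composition of the time-$t_i$ flows of the fields $\chi X_i$. It is a diffeomorphism of $\{|x|<R\}$ with $\Psi(\xi_0)=\xi$, and in Case 2 it fixes the origin. An arc of $\chi X_i$ is an arc of $X_i$ of duration $\int\chi\,dt$. Hence a plan depending continuously on $x$ takes $x$ to $\Psi(x)$ inside $\{|x|<R\}$, and $R<\varepsilon$. Follow this plan by $p(\Psi(x))$. The result steers within $(\varepsilon,\eta)$ outside $\Psi^{-1}(E)$. Since $|\xi_0|>R'$, the set $E'=\Psi^{-1}(E)\cap\{|x|<R'\}$ has the required properties.

\textbf{Step 3: zero duration at the origin.} Given $\varepsilon$, take $b\prec\varepsilon$ and then $\delta$ such that Step 2 applies to $(\delta,b)$, all infinite if $\varepsilon=\infty$. Given $r<\delta$ and $\eta$, take $\eta'$ from $(A_0)$, which holds because $n\ge2$. Let $p$ steer the identity of $B_r$ within $(b,\eta')$. By $(A_0)$ there is a path $\gamma:[0,1]\to D(0;\varepsilon,\eta)$ from the plan $(0,0)$ to $p(0)$. For small $\mu>0$, replace $p(x)$ by
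\[
\gamma(|x|/\mu)\quad\text{for }|x|\le\mu,\qquad p\big((|x|/\mu-1)x\big)\quad\text{for }\mu\le|x|\le2\mu .
\]
The new family is continuous. Since the graph of $D$ is open, it steers within $(\varepsilon,\eta)$ when $\mu$ is small. This proves ($*$).

\textbf{Step 4: ($*$)$\Rightarrow$(iii).} Composing the plans in ($*$) with $\varphi$ shows that every compact space is steerable, with zero duration at the zeros of $\varphi$. By Lemma \ref{iter}, every closed ball has a steering law.

Let $v$ be one on $B_r$, $r\ge2$. Let $w$ be one on a ball that contains $B_{r+1}$ and all trajectories of $v$. Choose a continuous $s:[r-1,r]\to[0,\infty]$ with $s(r-1)=\infty$ and $s(r)=0$. Use $v$ on $B_{r-1}$, use $w$ for $r\le|x|\le r+1$, and in between use
\[
v(x)*_{s(|x|)}w\big(\pi(s(|x|),x,v(x))\big).
\]
By Lemma \ref{splice} this is a steering law on $B_{r+1}$. When the construction is repeated, the law changes only finitely often on each ball. The limit is a steering law on $\R^n$.

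\textbf{Step 5: (iii)$\Rightarrow$(ii).} Let $v$ be a steering law on $\R^n$. By Lemma \ref{splice}, the map $(s,u)\mapsto u*_sv(\pi(s,x,u))$ from $[0,\infty]\times\SC_\infty(x)$ to $\SC_\infty(x)$ is continuous on compact sets. The spaces are metrizable, so it is continuous. It contracts $\SC_\infty(x)$ to $v(x)$. If $\delta\le\varepsilon$ and $H_v<\varepsilon$ on $B_\delta$, then for $|x|<\delta$ it contracts $\SC_\delta(x)$ to $v(x)$ inside $\SC_\varepsilon(x)$, and $v(x)\in\SC_\varepsilon(x)$.

\textbf{Step 6: (iii)$\Rightarrow$(iv).} A partition of unity gives a smooth $\tau\ge1$ on $M$ with $|\pi(t,x,v(x))|<|x|/2$ for $t\ge\tau(x)$. The set $G$ of $(x,u)\in M\times\U$ satisfying
\[
|\pi(\tau(x),x,u)|<|x|/2,\qquad \max_{t\le\tau(x)}|\pi(t,x,u)|<H_v(x)+|x|
\]
is open and contains the graph of $v|M$. Cover $M$ by a locally finite family of compact sets $K_j$. There are $t_j,\mu_j>0$ such that $(x,u)\in G$ whenever $x\in K_j$ and $\|u-v(x)\|_{L^1(0,t_j)}<\mu_j$. At each $x$, impose these inequalities for all $j$ with $x\in K_j$. They are finitely many convex conditions on $u$. A mollification of $v(x)$, which is smooth and $U$-valued, satisfies the conditions at $x$ and at all nearby points. Combining these controls by a smooth partition of unity gives $k$. Then \eqref{sdf} holds with $\alpha(r)=r+\max_{B_r}H_v$.

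\textbf{Step 7: (iv)$\Rightarrow$($*$).} We prove a little more. Let $V$ be continuous, positive definite and proper, and let $a\in K_\infty$. Suppose that every compact subset of $M$ carries a continuous family of plans along which $V\le a(V(x))$ and at whose end $V<V(x)$. This forces $a(s)\ge s$. Statement (iv) gives such families with $V=|x|$.

Given $r$ and $\eta$, put $c=\max_{B_r}V$. Choose $\mu>0$ with $a(\mu)<c$ and $\{V\le a(\mu)\}\subset\{|x|<\eta\}$. Take plans $(T_x,u_x)$ as above on $\{\mu/4\le V\le c\}$. Let $\chi:\R^+\to[0,1]$ be continuous, equal to zero on $[0,\mu/2]$ and to one on $[\mu,\infty)$. The plans
\[
\big(\chi(V(x))T_x,\ \chi(2V(x))u_x\big)
\]
extend continuously by $(0,0)$ to $\{V\le c\}$. They lower $V$ by at least a fixed amount on $\{\mu\le V\le c\}$, and they send the remaining points into $\{V\le a(\mu)\}$. A fixed number of repetitions therefore takes $B_r$ into $\{|x|<\eta\}$, inside $\{V\le a(c)\}$, with zero duration at the origin. The set $\{V\le a(c)\}$ is bounded and shrinks to the origin as $r\to0$. This proves ($*$). \hfill$\square$

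\medskip
\textbf{Proof of Proposition \ref{p2}:} Every compact subset of $M$ lies in a compact polyhedron $P\subset M$. Apply Lemma \ref{sel} with $l=n$ and with every $G_i$ equal to the open set defined by \eqref{desc}. This gives the families required in Step 7. Hence ($*$) holds, and Steps 4 and 6 give the conclusion. \hfill$\square$

\medskip
\textbf{Proof of Proposition \ref{p3}:} Conjugating the drift by the flow of $g$ is a classical way to enlarge a control system \cite{JK}, and fast switching is used for stabilization in \cite{CR}. The difficulty here is to do both by a feedback in the current state, so the conjugating maps must be diffeomorphisms.

Put $W=\log V$, a proper map from $M$ to $\R$. By (L), $fW\le0$ on $Z$. For $j\in\mathbb Z$ let
\[
K_j=\{|W-j|\le1\},\qquad O_j=\{|W-j|<2\}.
\]
Let $\Phi_s$ be the local flow of $g$, and put
\[
F(z,s)=D\Phi_s(z)^{-1}f(\Phi_s(z)),\qquad \psi(z,s)=DW(z)F(z,s).
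\]
Then $\partial_s^N\psi(z,0)=c_N(z)/V(z)$.

\textbf{Step 1: shifts.} A \emph{shift} is a function $y\in C_c^\infty(M)$ with $|gy|<1$. Shifts form a convex set. If $y(z)\ne0$, then $y$ does not vanish on the orbit of $g$ through $z$ within flow time $|y(z)|$. So $\Psi(z)=\Phi_{y(z)}(z)$ is well defined, maps $\{y\ne0\}$ into itself, and is the identity elsewhere. Its derivative $D\Phi_y\,(I+g\,Dy)$ is invertible because $1+gy>0$. Being a proper local diffeomorphism of $\R^n$, $\Psi$ is a diffeomorphism.

Let $y(t,\cdot)$ be a smooth family of shifts, or a locally finite sum of such families with disjoint supports, and let $\Psi_t$ be the associated maps. Let $v(t,z)$ be smooth. Since $D\Phi_s\,g=g\circ\Phi_s$, the substitution $x=\Psi_t(z)$ carries
\begin{equation}\label{z}
\dot z=F(z,y(t,z))+v(t,z)g(z)
\end{equation}
into \eqref{si} with the smooth feedback
\begin{equation}\label{k}
k(t,x)=\big(v+\partial_ty+D_zy\,(F+vg)\big)\big|_{z=\Psi_t^{-1}(x)} .
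\end{equation}
Along \eqref{z} we have $\dot W=\psi(z,y)+v\,gW$.

\textbf{Step 2: decrease on average.} \emph{Let $C\subset Z$ be compact, let $O\subset M$ be an open neighborhood of $C$, and let $\sigma>0$. There are shifts $y_l$, supported in $O$ and bounded by $\sigma$, such that a finite convex combination of the functions $\psi(z,y_l(z))$ is negative on $C$.}

Otherwise the Hahn--Banach theorem separates these combinations from the open cone of negative continuous functions on $C$. This gives a probability measure $\mu$ on $C$ with $\int\psi(z,y(z))\,d\mu\ge0$ for every such shift $y$. Let $N$ be the least index for which $c_N$ is not identically zero on $\operatorname{supp}\mu$. If $N$ is even, then $c_N\le0$ on $\operatorname{supp}\mu$ by (L). Take $\phi\in C_c^\infty(O)$ that equals $1$ on $C$ if $N$ is even, and equals $-c_N$ on $C$ if $N$ is odd. For small $s>0$, the function $s\phi$ is an allowed shift, and
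\[
\int\psi(z,s\phi(z))\,d\mu=\frac{s^N}{N!}\int\frac{c_N\phi^N}{V}\,d\mu+O(s^{N+1})<0 .
\]
This is a contradiction.

\textbf{Step 3: averaging.} A \emph{loop} is a smooth family of shifts $y(s,\cdot)$, supported in one compact subset of $M$, that is $1$-periodic in $s$ and zero for $s$ near the integers. Its \emph{mean} is $\bar\psi(z)=\int_0^1\psi(z,y(s,z))\,ds$, which equals $fW$ outside the support. Any finite convex combination of functions $\psi(z,y_l(z))$ is a uniform limit of means: stay at each $y_l$ for the corresponding fraction of time, and interpolate quickly between them.

Run a loop at frequency $\omega$, that is, use $y(\omega t,z)$ in \eqref{z} for a whole number of cycles on a fixed time interval. The function $B(s,z)=\int_0^s(\psi(z,y(s',z))-\bar\psi(z))\,ds'$ is periodic in $s$ and compactly supported in $z$. Along solutions,
\[
\psi-\bar\psi=\frac1\omega\Big(\frac{d}{dt}B(\omega t,z)-D_zB\,\dot z\Big).
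\]
On the support, $\dot z$ is bounded independently of $\omega$. So replacing $\psi$ by $\bar\psi$ changes increments of $W$ by $O(1/\omega)$.

We shall use functions $v$ that are smooth in $z$ and piecewise constant in $t$. A jump from $v_-$ to $v_+$ at time $t_*$ is replaced by $v_-+\kappa((t-t_*)/\sigma(z))(v_+-v_-)$. Here $\kappa$ is a smooth step from $0$ to $1$ on $[0,1]$, and $\sigma$ is a small smooth positive function on $M$. While the solution is in $\overline{O}_j$, this changes increments of $W$ by at most $\max_{\overline O_j}\sigma\cdot\max_{\overline O_j}|(v_+-v_-)gW|$. Altogether, with the piecewise constant $v$ in the integrand,
\begin{equation}\label{avg}
W(z(t_2))-W(z(t_1))\le\int_{t_1}^{t_2}(\bar\psi+v\,gW)\,dt+e .
\end{equation}
The error $e$ has one term for each loop, and one for each pair consisting of a jump and a set $\overline O_j$. A term is absent unless the solution meets the corresponding support or set. The terms can be made smaller than any prescribed positive numbers, simultaneously.

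As in \cite{Ar}, strict constant upper bounds on $\bar\psi+v\,gW$, imposed on a locally finite family of closed sets, are met by a smooth $v(z)$ provided that $\bar\psi$ meets them on $Z$. Indeed, some constant $v$ works near each point, and the conditions are convex in $v$.

\textbf{Step 4: proof of (a).} We use consecutive stages $i=1,2,\dots$. By Steps 2 and 3 there are $\gamma_i>0$ and a loop supported in $\{|W|<4i+1\}$ such that $\bar\psi<-\gamma_i$ on $Z\cap\{|W|\le4i\}$. We take its shifts so small that $|W\circ\Psi_t-W|\le1$. Let stage $i$ have duration $L_i\ge1$, with $\gamma_iL_i>8i+1$. Choose $v$, equal to zero near the origin, with
\[
\bar\psi+v\,gW<-\gamma_i\ \text{ on }\{|W|\le4i\},\qquad
\bar\psi+v\,gW<\frac1{2L_i}\ \text{ on }\{W\ge4i+1\}.
\]
Arrange that $e\le1/2$ during the stage.

Let $\ell\in[-4i,4i-1]$ or $\ell\ge4i+1$. Once $W(z)\le\ell$, we have $W(z)\le\ell+1$ for the rest of the stage. To see this, apply \eqref{avg} from the last time at level $\ell$. In particular, solutions do not escape. If $w_i$ is the value of $W$ at the start of stage $i$, then
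\[
w_{i+1}\le\max\{w_i,4i+1\}+1 .
\]
Hence $w_i\le4i-2$ for all large $i$, uniformly for bounded initial states at a given initial time. For such $i$, the solution cannot cross the level $4i$, and by \eqref{avg} it cannot stay in $\{|W|\le4i\}$ for the whole stage. Therefore $w_{i+1}\le-4i+1$, and $W(z)\le-4i+2$ throughout stage $i+1$.

So $z(t)$ and $x(t)$ tend to zero uniformly for bounded initial states. The feedback \eqref{k} vanishes near the origin, locally uniformly in $t$, so it is smooth on $\R^+\times\R^n$. Stability follows from uniform convergence and continuous dependence.

\textbf{Step 5: localization.} Assume the hypothesis of (b). We claim that \emph{for each $i\in\mathbb Z$ there is $\gamma_i>0$ such that, for every $\varepsilon>0$, some loop supported in $O_i$ satisfies}
\begin{equation}\label{block}
\bar\psi<-\gamma_i\ \text{ on }Z\cap K_i,\qquad \bar\psi<\varepsilon\ \text{ on }Z .
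\end{equation}
The point is that $\gamma_i$ does not depend on $\varepsilon$.

It suffices to find, for each $x\in Z\cap K_i$, a neighborhood $\Omega$ and a number $\gamma>0$ with the following property: for every $\varepsilon>0$, some convex combination of functions $\psi(z,y(z))$, with shifts supported in $O_i$, is at most $-\gamma$ on $Z\cap\Omega$ and at most $\varepsilon$ on $Z$. The claim then follows by averaging over a finite cover and using Step 3. If $x\notin Z_0$, the zero shift suffices.

Let $x\in Z_0$, so that $g(x)\ne0$. Let $I$ be the maximal interval containing $0$ on which $\Phi_r(x)\in Z_0$. On $I$ the orbit lies in a compact level set of $V$. If $I$ were unbounded, a limit set of the orbit would contain a complete orbit in $Z_0$. So $I$ is compact, and it is shorter than the period if the orbit is periodic. Enlarge $I$ slightly to an interval $[r_-,r_+]$ whose image $\Gamma\subset O_i$ is an embedded arc with both endpoints outside $Z_0$. Near $\Gamma$, choose coordinates $(r,w)$ in which $g=\partial_r$ and $\Gamma=[r_-,r_+]\times\{0\}$.

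Apply Step 2 to $C=\Gamma\cap Z_0$ and a thin box $(r_-,r_+)\times\{|w|<\rho_0\}\subset O_i$. The points of $\Gamma\cap Z$ where the resulting combination is nonnegative form a compact set on which $fW<0$. By giving the zero shift a weight close to one, we get a convex combination $\sum_l\lambda_l\psi(z,y_l(z))$ that is negative on all of $\Gamma\cap Z$. By compactness it is at most $-\gamma<0$ on $Z\cap([r_-,r_+]\times\{|w|\le2\rho\})$, for some $\rho\in(0,\rho_0/2)$.

Choose smooth functions $\chi_1(w),\dots,\chi_J(w)$ with values in $[0,1]$, equal to one for $|w|\le\rho$ and to zero for $|w|\ge2\rho$, such that the sets $\{0<\chi_j<1\}$ are disjoint. Since $g\chi_j=0$, each $\chi_jy_l$ is a shift. Consider
\[
\frac1J\sum_{j=1}^J\sum_l\lambda_l\,\psi(z,\chi_jy_l(z)).
\]
At a point of $Z$, the inner sum is nonpositive for all $j$ but at most one, and it is bounded independently of $J$. So the expression is at most $\varepsilon$ on $Z$ when $J$ is large. It is at most $-\gamma$ on $Z\cap\Omega$, where $\Omega=(r_-,r_+)\times\{|w|<\rho\}$. This proves the claim.

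\textbf{Step 6: proof of (b).} Put $d_j=\min\{1/4,\gamma_jT/8\}$ and $\varepsilon_j=d_j/(T+1)$. For each $i$, take a loop satisfying \eqref{block} with $\varepsilon=\min_{|j-i|\le4}\varepsilon_j$. Divide the period into four equal phases. In phase $\nu$, run all the loops with $i\equiv\nu\pmod4$. Their supports are disjoint. By Step 3, choose $v$ in that phase so that
\[
\bar\psi+v\,gW<\varepsilon_j\ \text{ on every }\overline O_j,\qquad
\bar\psi+v\,gW<-\gamma_i\ \text{ on }K_i\ \text{ for }i\equiv\nu .
\]
Arrange that $e\le\varepsilon_j$ for every arc that lies in $\overline O_j$ within one period. This imposes finitely many conditions on each error term. Repeating the construction periodically gives a smooth $T$-periodic feedback \eqref{k} on $\R\times M$.

By \eqref{avg}, $W(z)$ increases by at most $d_j$ on each such arc. Hence, for $|\ell-j|\le1$, once $W(z)\le\ell$ we have $W(z)\le\ell+d_j$ for the rest of the period. Suppose that a period starts with $|W(z)-j|\le1/2$. If the solution stays in $K_j$, then $W$ changes over the period by at most $-\gamma_jT/4+d_j\le-d_j$. Otherwise the solution leaves $K_j$ through the level $j-1$, and it ends the period with $W\le j-3/4$. In both cases $W$ drops by at least $d_j$.

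It follows that $z(t)\to0$, uniformly in the initial time and for bounded initial states. Moreover, $W(z)$ never exceeds its initial value by more than $1/2$. In particular, a solution can cease to exist in $M$ only by reaching the origin. Since $\Psi_t$ moves points only within the sets $O_i$, we have $|W(x)-W(z)|<4$. So $x(t)\to0$ with the same uniformity, and $V(x(t))\le\exp(9)\,V(x(t_0))$ for $t\ge t_0$. \hfill$\square$

\section{Illustrative examples}
\textbf{Example 1} (the number $n-2$ is optimal). For $0\le q\le n-2$, consider the following version of Artstein's circles \cite{Ar}:
\begin{equation}\label{art}
\dot x=\sum_{i=1}^{q+1}u_i\big(|x|^2e_i-2x_ix\big),\qquad u\in\R^{q+1}.
\end{equation}

CLAIM: System \eqref{art} has Property $C_{q-1}$ but not Property $C_q$.

\emph{Proof of Claim:} The origin is fixed by every control, so $\SC_b(0)=\U$ is contractible. For $x\ne0$ put $w=x/|x|^2=(w',w'')$, with $w'\in\R^{q+1}$. Then $\dot w'=u$ and $\dot w''=0$. A control belongs to $\SC_b(x)$ exactly when $|w(t)|>1/b$ for all $t$ and $|w'(t)|\to\infty$, where $1/\infty=0$. Let $0<|x|<b$.

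If $|w''|\le1/b$, then $w'$ never vanishes on these trajectories. Switching at time $s\in[0,\infty]$ to the feedback $u=w'$ contracts $\SC_b(x)$ to a point.

If $|w''|>1/b$, the only requirement is $|w'|\to\infty$. On a compact family of such controls, $w'(t)\ne0$ for all $t$ from some time $T$ on. The same switching deforms the family into one that uses $u=w'$ after time $T$. The controls of this form are parametrized by
\[
\Big\{u\in L^1(0,T):\ w'(0)+\int_0^Tu\,dt\ne0\Big\},
\]
which has the homotopy type of $S^q$. So spheres of dimension less than $q$ are null-homotopic, and $C_{q-1}$ holds with $\delta=\varepsilon$.

Finally, take $w''\ne0$, which is possible because $q+1<n$. The constant controls $u\in S^q$ form a sphere in $\SC_\infty(x)$. For large $T$, the map $u\mapsto w'(T)/|w'(T)|$ is homotopic to the identity of $S^q$. A null-homotopy in $\SC_\infty(x)$ would make this map null-homotopic for large $T$, which is impossible. \hfill$\square$

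\medskip
\textbf{Example 2} (the conditions of \cite{CT} do not imply smooth stabilizability). In \eqref{si} take $n=2$, $f=g=|x|^2e_1-2x_1x$ and $V=|x|^2$. Then $fV=gV=-2x_1|x|^2$. Where this vanishes, $f^2V=-2|x|^4$. So the hypotheses of \cite[Proposition 2]{CT} hold through Property P1 with $N=1$. After the substitution $u\mapsto u-1$, the system is \eqref{art} with $q=0$. By Proposition \ref{p1}, it is not smoothly SDF-GAS, and it has none of the stabilizers described in Remark \ref{r1}.

\medskip
\textbf{Example 3} (sampling cannot always be removed). The Whitehead manifold \cite{Wh} is a contractible open set $\mathcal N\subset\R^3$. It contains a compact set $C$ that lies in no open subset of $\mathcal N$ homeomorphic to $\R^3$. By Stallings' theorem \cite{St}, $\mathcal N\times\R^2$ is diffeomorphic to $\R^5$. Transport the system
\[
\dot w=u\in\R^3,\qquad\dot z=-z,\qquad (w,z)\in\mathcal N\times\R^2
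\]
to $\R^5$, sending a point $(w_0,0)$ to the origin. Let $h(t,w)$, $0\le t\le1$, be a smooth contraction of $\mathcal N$ that fixes $w_0$. Then $u=\partial_th(t,w(0))$, followed by zero, is a steering law. So the system is smoothly SDF-GAS.

However, under no locally Lipschitz feedback $k(t,x)$ does the origin attract bounded sets uniformly. Otherwise, on the invariant set $\{z=0\}$, the flow would carry $C$ into a small open ball about $w_0$ in finite time. Cutting off the vector field outside a neighborhood of the compact track of $C$ would give a homeomorphism of $\mathcal N$ with the same effect. The preimage of the ball would contain $C$, which is impossible.

\medskip
\textbf{Example 4} (a periodic stabilizer). Consider
\[
\dot z_1=y,\qquad\dot z_2=y^3,\qquad\dot z_3=-z_3y^4,\qquad\dot y=u,
\]
with $V=|z|^2+y^2$. The system violates Brockett's condition \cite{Br}, and it is not locally controllable because $\{z_3=0\}$ is invariant. On $Z$ we have $y=0$ and
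\[
c_0=0,\qquad c_1=2z_1,\qquad c_2=0,\qquad c_3=12z_2,\qquad c_4=-48z_3^2 .
\]
So (L) holds, and $g=\partial_y$ has no bounded orbit. By Proposition \ref{p3}(b), the system is uniformly globally stabilized by a feedback of any prescribed period that is smooth off the origin.

\section{Conclusion}
For affine systems in dimension $n\ge2$, the gap between asymptotic controllability and smooth sampled-data stabilization with state-dependent sampling is measured exactly by spheres of dimension at most $n-2$ in the spaces of steering controls. For single-input systems, condition (L) on the brackets $\mathrm{ad}_g^Nf$ closes this gap and makes sampling unnecessary. Whether the alternatives of Property P2 in \cite{CT} with $j<N$ also close it remains open.

\begin{thebibliography}{00}
\bibitem{AB} F. Ancona and A. Bressan, ``Patchy vector fields and asymptotic stabilization,'' \emph{ESAIM-COCV}, vol. 4, pp. 445--471, 1999.
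\bibitem{Ar} Z. Artstein, ``Stabilization with relaxed controls,'' \emph{Nonlinear Analysis TMA}, vol. 7, pp. 1163--1173, 1983.
\bibitem{BK} M.-A. Belabbas and J. Ko, ``Dynamic global feedback stabilization: why do the twist?,'' arXiv:2404.18380, 2024.
\bibitem{Br} R.W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}, Birkh\"auser, Boston, pp. 181--191, 1983.
\bibitem{CMJ} B.A. Christopherson, B.S. Mordukhovich and F. Jafari, ``Continuous feedback stabilization of nonlinear control systems by composition operators,'' \emph{ESAIM-COCV}, vol. 28, art. 30, 2022.
\bibitem{CT} K. Chrysafi and J. Tsinias, ``A general class of control Lyapunov functions and sampled-data stabilization,'' arXiv:1908.00934, 2019.
\bibitem{CLSS} F.H. Clarke, Y.S. Ledyaev, E.D. Sontag and A.I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, pp. 1394--1407, 1997.
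\bibitem{Co92} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol. 5, pp. 295--312, 1992.
\bibitem{Co95} J.-M. Coron, ``On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law,'' \emph{SIAM J. Control Optim.}, vol. 33, pp. 804--833, 1995.
\bibitem{CR} J.-M. Coron and L. Rosier, ``A relation between continuous time-varying and discontinuous feedback stabilization,'' \emph{J. Math. Systems Estim. Control}, vol. 4, pp. 67--84, 1994.
\bibitem{JM} W. Jongeneel and E. Moulay, \emph{Topological Obstructions to Stability and Stabilization}, Springer, 2023.
\bibitem{JK} V. Jurdjevic and I. Kupka, ``Polynomial control systems,'' \emph{Math. Ann.}, vol. 272, pp. 361--368, 1985.
\bibitem{KT} I. Karafyllis and J. Tsinias, ``Control Lyapunov functions and stabilization by means of continuous time-varying feedback,'' \emph{ESAIM-COCV}, vol. 15, pp. 599--625, 2009.
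\bibitem{KK} M.D. Kvalheim and D.E. Koditschek, ``Necessary conditions for feedback stabilization and safety,'' arXiv:2106.00215, 2021.
\bibitem{Mi} E. Michael, ``Continuous selections II,'' \emph{Ann. of Math.}, vol. 64, pp. 562--580, 1956.
\bibitem{MR} M. Motta and F. Rampazzo, ``Asymptotic controllability and Lyapunov-like functions determined by Lie brackets,'' \emph{SIAM J. Control Optim.}, vol. 56, pp. 1508--1534, 2018.
\bibitem{So} E.D. Sontag, ``A `universal' construction of Artstein's theorem on nonlinear stabilization,'' \emph{Systems Control Lett.}, vol. 13, pp. 117--123, 1989.
\bibitem{SS} E.D. Sontag and H.J. Sussmann, ``Remarks on continuous feedback,'' in \emph{Proc. 19th IEEE Conf. Decision and Control}, pp. 916--921, 1980.
\bibitem{St} J. Stallings, ``The piecewise-linear structure of Euclidean space,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, pp. 481--488, 1962.
\bibitem{TT} J. Tsinias and D. Theodosis, ``Sufficient Lie algebraic conditions for sampled-data feedback stabilizability of affine in the control nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 1334--1339, 2016.
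\bibitem{Us} V.V. Uspenskij, ``A selection theorem for $C$-spaces,'' \emph{Topology Appl.}, vol. 85, pp. 351--374, 1998.
\bibitem{Wh} J.H.C. Whitehead, ``A certain open manifold whose group is unity,'' \emph{Quart. J. Math.}, vol. 6, pp. 268--279, 1935.
\bibitem{ZG} A. Zuyev and V. Grushkovskaya, ``On stabilization of nonlinear systems with drift by time-varying feedback laws,'' arXiv:1904.10219, 2019.
\end{thebibliography}
\end{document}
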